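# Seeking Nondegenerate Modes of Smooth Densities in Logarithmically Many Iterations Using Squared Mean Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** With bandwidth $h$, standard mean shift needs at least on the order of $h^{-2}$ iterations. Dynamic mean shift converges superlinearly, but meets the same barrier, even on Gaussian data. We introduce a third update, *squared* mean shift, which leaves the Gaussian kernels on the original samples and averages the current iterates. It has the same cost per iteration and no step size. For a Gaussian population, $t$ of its iterations equal $2^t-1$ standard ones. Our main result extends this, approximately, to $N$ independent samples from a $C^3$ density with finite variance, on $\mathbb{R}^m$ or on a closed smooth $m$-dimensional submanifold of $\mathbb{R}^d$, with $h=N^{-\gamma}$ and $0<\gamma<1/(m+4)$. With high probability, on any fixed compact part of the basin of a nondegenerate mode, the correspondence holds for exponentially many iterations, up to the usual statistical error times a logarithm. These samples collapse quadratically, down to an exponentially small floor. Thus $O(\log N)$ iterations replace polynomially many. Newton steps, run once per mode, then recover the standard limit to any precision.

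## 1 Introduction

Mean shift clusters a data set by letting each sample climb towards a mode of the density through repeated local averaging. It goes back to Fukunaga and Hostetler [1] and Cheng [2], and is a common tool in computer vision [3].

The algorithm keeps samples $x_1,\dots,x_N\in\mathbb{R}^d$ and cluster centers $y_1,\dots,y_N$, with $y_i=x_i$ at the start. We use the Gaussian kernel $K(u)=e^{-|u|^2/2h^2}$ throughout. Standard mean shift (SMS) and dynamic mean shift (DMS), also called blurring mean shift, apply the updates

$$\text{SMS: } y_i\leftarrow\frac{\sum_j K(y_i-x_j)\,x_j}{\sum_j K(y_i-x_j)},\qquad \text{DMS: } y_i\leftarrow\frac{\sum_j K(y_i-y_j)\,y_j}{\sum_j K(y_i-y_j)}.$$

SMS follows the gradient lines of the density and is consistent [5, 6]. However, its steps have length of order $h^2$, and its convergence is linear [7]. Zhang, Kwok and Tang [4] sought superlinear convergence to the same solution at the same cost per iteration, and obtained it from DMS for a Gaussian population. The order is in fact three [8]. Chen [9] proved consistency for Gaussian samples, and Yamasaki and Tanaka [10] proved convergence, with rates, on finite data sets. These results do not place the limits of DMS at the modes of a general density. Moreover, DMS still needs on the order of $h^{-2}$ iterations before its fast phase begins.

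Other accelerations use Newton or quasi-Newton steps [11, 12], or make each iteration cheaper [13]. Gradient ascent with longer steps is consistent [5], but its step size must be tuned and trades accuracy for speed. Medoid shift and quick shift [14, 15] link samples to samples in a few passes, and several such methods are consistent [6, 16]. Their resolution is limited by the spacing of the samples.

In this paper, we keep the kernels static and make the averaged points dynamic:

$$y_i\leftarrow\frac{\sum_j K(y_i-x_j)\,y_j}{\sum_j K(y_i-x_j)}.\tag{1}$$

We call this *squared mean shift* (SQMS). Let the samples be drawn independently from a $C^3$ density with finite variance on a closed smooth $m$-dimensional submanifold of $\mathbb{R}^d$, where $m=d$ is allowed. Let $h=N^{-\gamma}$ with $0<\gamma<1/(m+4)$, and put

$$\delta=h^2\log N+\sqrt{\frac{\log N}{Nh^{m+2}}}.\tag{2}$$

We prove that, with high probability, the following holds on any fixed compact subset of the basin of a nondegenerate mode, for all $t\le e^{c/h^2}$.

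- The $t$th SQMS iterate is within $O(\delta)$ of the $(2^t-1)$th SMS iterate.
- The SQMS iterates are within $Ce^{-ch^22^t}+e^{-c/h^2}$ of a single point, which is within $O(\delta)$ of the mode.

So the number of iterations is the logarithm of the number SMS needs, plus a constant. To our knowledge, no update built only from kernel averages was known to be both consistent for such densities and this fast.

The underlying idea of repeatedly composing a map with itself is old. It appears as pointer jumping in parallel computing [17], in the phase flow method of Ying and Candès [18], which squares a flow map by interpolation on a grid, and in logarithmic-depth attention constructions [19]. Our contribution is to show that the mean shift average can itself do the composition, on random samples and with no grid. This average is biased, and it moves points off the manifold. An error made in the first iteration can be magnified about $h^{-2}$ times, so the proof depends on cancellations.

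Section 2 recalls what we need about SMS and DMS. Section 3 describes SQMS and its behavior on log-concave populations. The finite-sample theorem is proved in Section 4, and Section 5 concludes.

## 2 Standard and Dynamic Mean Shift Algorithms

For $y\in\mathbb{R}^d$, define

$$p_j(y)=\frac{K(y-x_j)}{\sum_l K(y-x_l)},\qquad M(y)=\sum_j p_j(y)\,x_j,$$

and let $\mathrm{Cov}(y)$ be the covariance matrix of the samples under the weights $p_j(y)$. The SMS iterates are $M^k(x_i)$. Differentiation gives

$$\nabla p_j(y)=h^{-2}p_j(y)\,(x_j-M(y)),\qquad DM(y)=h^{-2}\,\mathrm{Cov}(y),\tag{3}$$

and $D^2M$ is $h^{-4}$ times the third central moment. By Jensen's inequality, an SMS step raises $\log\sum_jK(y-x_j)$ by at least $|M(y)-y|^2/2h^2$. Hence the SMS step lengths tend to zero.

In the *population* version of an algorithm, sums over samples become integrals against the data distribution. For the population $\mathcal N(\mu,\Sigma)$, one has [4]

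$$M(y)-\mu=P(y-\mu),\qquad P=\Sigma(\Sigma+h^2I)^{-1}.\tag{4}$$

Take $\Sigma=\sigma^2I$. Then SMS contracts by the factor $\rho=\sigma^2/(\sigma^2+h^2)$ per iteration. Under DMS the population stays Gaussian, and its variance obeys

$$\sigma_{t+1}^2=\sigma_t^2\,(1+h^2/\sigma_t^2)^{-2}\ge\sigma_t^2-2h^2.\tag{5}$$

Thus DMS needs at least $3\sigma^2/8h^2$ iterations just to halve the standard deviation.

## 3 The Squared Mean Shift Algorithm

Starting from $y_i^{(0)}=x_i$, SQMS updates all the centers simultaneously:

$$y_i^{(t+1)}=\sum_j p_j\big(y_i^{(t)}\big)\,y_j^{(t)}.$$

Each center finds the samples that started near its present position, and moves to the average of their present positions. Informally, if $y_j^{(t)}\approx M^k(x_j)$ for all $j$, and $M^k$ is nearly affine at scale $h$, then

$$y_i^{(t+1)}\approx M^k\big(M(y_i^{(t)})\big)\approx M^{2k+1}(x_i).$$

### 3.1 Shrinking of Log-Concave Populations

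Let $Q_y$ be the data distribution reweighted by $K(y-\cdot)$ and normalized. The population iterates of SQMS are the maps

$$G_0(x)=x,\qquad G_{t+1}(x)=\int G_t\,dQ_{G_t(x)}.$$

**Proposition 1.** *For a Gaussian population, $G_t=M^{2^t-1}$. More generally, let the population have density $e^{-V}$, where $V(x)-|x|^2/2\sigma^2$ is convex and may take the value $+\infty$. Put $\rho=\sigma^2/(\sigma^2+h^2)$. Then $M$ has a unique fixed point $x_0$, the Lipschitz constant of $G_t$ is at most $\rho^{2^t-1}$, and there is a point $y^*$ such that*

$$|G_t(x)-y^*|\le\rho^{2^t-1}\Big(|x-x_0|+\frac{2h\sqrt d}{(1-\rho)^2}\Big).$$

*Proof.* If $G_t(x)-\mu=P^k(x-\mu)$, then (4) gives $G_{t+1}(x)-\mu=P^{2k+1}(x-\mu)$. This proves the first claim.

The Brascamp–Lieb inequality [20] implies that $\mathrm{Var}(g)\le s^2\,\mathrm{Lip}(g)^2$ for real Lipschitz $g$, under any density $e^{-W}$ with $W-|x|^2/2s^2$ convex. It applies to $Q_y$ with $s^2=\rho h^2$. For a Lipschitz map $g:\mathbb{R}^d\to\mathbb{R}^d$ and unit vectors $u,w$, the Cauchy–Schwarz inequality gives

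$$\partial_u\int\langle w,g\rangle\,dQ_y=h^{-2}\,\mathrm{Cov}_{Q_y}\big(\langle w,g\rangle,\langle u,x\rangle\big)\le\rho\,\mathrm{Lip}(g).$$

Hence $M$ is a $\rho$-contraction, and $\mathrm{Lip}(G_{t+1})\le\rho\,\mathrm{Lip}(G_t)^2$. It follows that $\mathrm{Lip}(G_t)\le a_t:=\rho^{2^t-1}$.

Let $\beta_t=|G_t(x_0)-x_0|+h\sqrt d$. The distribution $Q_{G_t(x_0)}$ has total variance at most $dh^2$, and its mean is within $|G_t(x_0)-x_0|$ of $x_0$. So $|G_{t+1}(x_0)-G_t(x_0)|\le a_t\beta_t$, and $\beta_{t+1}\le(1+a_t)\beta_t$. Now

$$\prod_{t\ge0}(1+a_t)\le2\prod_{t\ge0}(1+\rho^{2^t})=\frac2{1-\rho},\qquad\sum_{s\ge t}a_s\le\frac{a_t}{1-\rho}.$$

Therefore $G_t(x_0)$ converges to a point $y^*$, and the stated bound follows. □

***Remark:*** If the population is symmetric about a point, then $y^*$ and $x_0$ both equal that point. We do not claim that they coincide otherwise. For $\mathcal N(\mu,\sigma^2I)$, the formulas above give the following numbers of iterations for reducing the distance to $\mu$ by a factor of $10^6$.

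| $h^2/\sigma^2$ | SMS | DMS, by (5) | SQMS |
|---|---|---|---|
| $10^{-1}$ | 145 | at least 5 | 8 |
| $10^{-2}$ | 1,389 | at least 50 | 11 |
| $10^{-4}$ | 138,163 | at least 5,000 | 18 |

### 3.2 Stopping Rule

The iterates stay in the convex hull of the samples, where all Gaussian weights are bounded below. Hence, as with Gaussian DMS, all centers merge in the end, and the algorithm must be stopped earlier. Under the assumptions of Section 4, the window for stopping extends from $O(\log N)$ to $e^{c/h^2}$ iterations. One choice that involves no unknown constant is

$$t_N=\big\lceil\log_2(h^{-2}\log^2N)\big\rceil.\tag{6}$$

### 3.3 Time Complexity

An iteration takes $O(dN^2)$ time and $O(dN)$ memory, as for SMS and DMS. With $h=N^{-\gamma}$ and the rule (6), the total time is $O(dN^2\log N)$. Local averaging cannot avoid the logarithm.

**Proposition 2.** *Consider any scheme with $y_i^{(0)}=x_i$. Call $j$ a neighbor of $i$ at time $t$ if $|y_i^{(s)}-y_j^{(s')}|\le R$ for some $s,s'\le t$. Suppose that $y_i^{(t+1)}$ is always a convex combination of points $y_j^{(s)}$, where $s\le t$ and $j$ is such a neighbor. Then $|y_i^{(t)}-x_i|\le(3^t-1)R/2$.*

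*Proof.* Let $D_t$ be the largest displacement up to time $t$. Neighbors satisfy $|x_i-x_j|\le2D_t+R$, so $D_{t+1}\le3D_t+R$. □

***Remark:*** This covers SMS, DMS and SQMS when the kernel is cut off at $R=h\log N$. Any such scheme needs $\Omega(\log N)$ iterations to move a sample by a fixed distance.

## 4 Convergence Properties of Squared Mean Shift

We make the following assumptions throughout this section.

1. $\mathcal X\subset\mathbb{R}^d$ is a smooth $m$-dimensional submanifold without boundary, closed as a subset, with $1\le m\le d$. The samples are independent, have finite variance, and have density $f$ with respect to volume on $\mathcal X$. The set $\{f>0\}$ is open in $\mathcal X$, and $f$ is $C^3$ on it.
2. $x^*$ is a local maximum of $f$, with $f(x^*)>0$ and negative definite Hessian. Let $\Phi_\tau$ be the flow of $b=\nabla\log f$ on $\mathcal X$. The basin $B$ is the open set of points whose trajectories converge to $x^*$, and $A\subset B$ is a fixed compact set.
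3. $h=N^{-\gamma}$ with $0<\gamma<1/(m+4)$.

Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $d,\mathcal X,f,x^*,A,\gamma$. We always take $N$ sufficiently large. Write

$$\ell=\log N,\qquad\eta=h\sqrt{\ell/(Nh^m)},$$

so that $\delta=h^2\ell+\eta/h^2$. By Assumption 3, we can fix $\theta\in(0,1/2)$ with

$$\delta\le h^{1+2\theta},\qquad\eta\le h^{3+2\theta}.\tag{7}$$

Section 4.1 collects three lemmas. Section 4.2 shows that SMS and SQMS follow the same gradient lines, and Section 4.3 derives the convergence rates.

### 4.1 The Flow and the Local Averages

The set $A_0=\{x^*\}\cup\bigcup_{\tau\ge0}\Phi_\tau(A)$ is a compact subset of $B$. Let $\pi$ be the nearest-point projection onto $\mathcal X$. Fix $r>0$ so small that $\pi$ is smooth on $U=\{y:\mathrm{dist}(y,A_0)\le4r\}$ and $\pi(U)\subset B$. For $z\in\mathcal X$, the derivative $D\pi(z)$ is the orthogonal projection $\Pi_z$ onto the tangent space $T_z$. Define

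$$F_\tau=\Phi_\tau\circ\pi,\qquad V_s=\{z\in B:\mathrm{dist}(\Phi_\tau z,A_0)\le s\text{ for all }\tau\ge0\}.$$

Each $V_s$ is forward invariant and contains $A_0$.

**Lemma 1.** *On $U$, for all $\tau\ge0$,*

$$|F_\tau-x^*|+\|DF_\tau\|+\|D^2F_\tau\|\le Ce^{-c\tau}.\tag{8}$$

*Let $z\in V_s$ with $s\le2r$, and let $z'\in\mathcal X$. If $|z-z'|\le r$, then $z'\in V_{s+C|z-z'|}$. If $|z-z'|\le h$, then*

$$|\Phi_\tau z-\Phi_\tau z'|\le\lambda(\tau)|z-z'|,\qquad\lambda(\tau)=\min\{1+C(\tau+h),\,Ce^{-c\tau}\}.\tag{9}$$

*Proof.* The compact set $\pi(U)$ enters any given neighborhood of $x^*$ in bounded time. In normal coordinates at $x^*$, the symmetric part of $Db$ is negative definite near $x^*$. So the trajectory and its first variation decay exponentially. The second variation solves the same linear equation with the forcing $D^2b[D\Phi_\tau,D\Phi_\tau]$, and also decays. This proves (8).

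The segment from $z$ to $z'$ lies in $U$. So (8) gives the claim about $V_s$ and the second bound in (9). For the first bound, $\partial_\tau F_\tau=b\circ F_\tau$ gives $DF_\tau=D\pi+O(\tau)$, and $\|D\pi\|\le1+Ch$ on the segment. □

Let $\mathrm{II}_z$ be the second fundamental form of $\mathcal X$, and let $\zeta(z)=\frac12\mathrm{tr}\,\mathrm{II}_z$, which is a normal vector. The next lemma is a kernel expansion of the kind used for diffusion maps [21], but it allows the evaluation point to lie off the manifold.

**Lemma 2.** *With probability at least $1-C/N$, we have $\max_j|x_j|\le N$, and the following holds for every $y=z+n$ with $z\in V_{2r}$, $n\perp T_z$ and $|n|\le h$.*

*(a) $\sum_jp_j(y)|x_j-y|^3\le Ch^3$. For every $s>0$, the samples with $|x_j-y|>s$ have total weight at most $Ch^{-m}e^{-s^2/2h^2}$.*

*(b) The tangential and normal parts of $M(y)-z$ are, respectively,*

$$h^2b(z)+O(h^4+h^2|n|+\eta)\qquad\text{and}\qquad h^2\zeta(z)+O(h^3).$$

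*In particular, $\mathrm{dist}(M(y),\mathcal X)\le Ch^2$ and*

$$\pi(M(y))=\Phi_{h^2}(z)+O(h^4+h^2|n|+\eta).\tag{10}$$

*(c) $h^{-2}\mathrm{Cov}(y)=\Pi_z+O(h^2+|n|)$. As a quadratic form on $T_z$,*

$$h^{-2}\mathrm{Cov}(y)=I+h^2\nabla^2\log f(z)+\langle\mathrm{II}_z,\,n-h^2\zeta(z)\rangle+O(h^3+h|n|+\eta/h).$$

*Proof.* The bound on $\max_j|x_j|$ follows from Markov's inequality. We first prove the expansions for the population.

Near $z$, the manifold is a graph $x=z+u+q(u)$ over $u\in T_z$, where $q(u)=\frac12\mathrm{II}_z(u,u)+O(|u|^3)$ is normal to $T_z$. Put $u=hv$ and $\epsilon=h^3+h|n|$. The part of $\mathcal X$ outside the patch $|v|\le2\ell$ is at distance at least $h\ell$ from $y$. It contributes less than any power of $h$ to the integrals below.

On the patch, $|x-y|^2=|u|^2+|q(u)-n|^2$. Expanding this, $\log f$, and the volume element $\det(I+Dq^{\top}Dq)^{1/2}$, we find that $K(y-x)f(x)\,d\mathrm{vol}(x)$ equals

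$$h^mf(z)\,e^{-|n|^2/2h^2}\exp\Big(-\tfrac12|v|^2+h\langle b(z),v\rangle+S(v)+O\big(\epsilon(1+|v|)^6\big)\Big)\,dv.$$

Here, with $(v_a)$ an orthonormal basis of $T_z$,

$$S(v)=\frac{h^2}2\nabla^2\log f(z)[v,v]+\frac{h^2}2\sum_a|\mathrm{II}_z(v,v_a)|^2+\frac12\langle\mathrm{II}_z(v,v),n\rangle-\frac{h^2}8|\mathrm{II}_z(v,v)|^2.$$

The total mass is thus of order $h^m$. The variable $\xi=v-hb(z)$ has density proportional to

$$e^{-|\xi|^2/2}\big(1+S(\xi)+O(\epsilon(1+|\xi|)^8)\big).$$

Since $S$ is even, $v$ has mean $hb(z)+O(\epsilon)$, and its third moments are $O(h)$. By Gaussian integration by parts, its covariance is $I+\mathbb E\nabla^2S+O(\epsilon)$, the expectation being standard Gaussian.

Let $J_\alpha$ be the symmetric matrices representing $\mathrm{II}_z$ in an orthonormal basis of the normal space. The second and fourth terms of $S$ contribute

$$h^2\sum_\alpha J_\alpha^2-\frac{h^2}8\sum_\alpha\big(8J_\alpha^2+4\,\mathrm{tr}(J_\alpha)J_\alpha\big)=-h^2\langle\mathrm{II}_z,\zeta(z)\rangle$$

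to $\mathbb E\nabla^2S$. Also, $q(hv)$ has mean $h^2\zeta(z)+O(h^3)$, while its covariances with itself and with $hv$ are $O(h^4)$. This gives the moment statements for the population.

To pass to the sample, consider $K(y-x)$ multiplied either by a monomial of degree at most two in $(x-y)/h$, or by $|x-y|^3/h^3$. Each such function is bounded by $C$, has variance at most $Ch^m$, and is $(C/h)$-Lipschitz in $y$. Apply Bernstein's inequality on a net of points $y$ of size polynomial in $N$. With probability at least $1-C/N$, all these sample averages are within $C\sqrt{h^m\ell/N}=Ch^m\eta/h$ of their expectations, uniformly in $y$.

Consequently $\sum_jK(y-x_j)\ge cNh^m$, and (a) follows. Sampling changes $M(y)$ by $O(\eta)$ and $\mathrm{Cov}(y)$ by $O(h\eta)$. As $\eta\le h^3$, we obtain the expansions in (b) and (c).

Finally, for small tangent and normal vectors $u$ and $n'$, we have $\pi(z+n')=z$, and hence $\pi(z+n'+u)=z+u+O(|u|^2+|u||n'|)$. Together with $\Phi_{h^2}(z)=z+h^2b(z)+O(h^4)$, this gives (10). □

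From now on we work on the event of Lemma 2. Further expectations refer to a random index drawn according to kernel weights. For a random vector $Y$, write

$$\mathrm{sd}(Y)=\big(\mathbb E|Y-\mathbb EY|^2\big)^{1/2},\qquad\Gamma(Y)=\pi(\mathbb EY)-\mathbb E\,\pi(Y).$$

Thus $\Gamma$ measures the failure of averaging and projection to commute.

**Lemma 3.** *Let $Y$ and $W$ take values in one ball contained in $U$, with $\mathrm{sd}(Y)$ and $\mathrm{sd}(W)$ both $O(h)$. Then*

$$|\Gamma(Y)-\Gamma(W)|\le Ch^2\,|\mathbb E(Y-W)|+Ch\,\mathrm{sd}(Y-W).$$

*Proof.* Put $Z=Y-W$, $Y_s=W+sZ$ and $L_s=D\pi(\mathbb EY_s)-D\pi(Y_s)$ for $0\le s\le1$. Then

$$\frac d{ds}\Gamma(Y_s)=\mathbb E[L_s]\,\mathbb EZ+\mathbb E[L_s(Z-\mathbb EZ)].$$

Taylor's theorem gives $\|\mathbb EL_s\|\le Ch^2$ and $\mathbb E\|L_s\|^2\le Ch^2$. Apply the Cauchy–Schwarz inequality and integrate over $s$. □

### 4.2 Tracking of the Gradient Lines

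We start with SMS. In Euclidean space, estimates of this kind go back to [5].

**Proposition 3.** *For every $x_i\in A$ and every $k\ge0$, $|M^k(x_i)-\Phi_{kh^2}(x_i)|\le C\delta$.*

*Proof.* Let $z_k=\pi(M^k(x_i))$. Suppose that, for all $l<k$, we have $z_l\in V_{2r}$ and $\mathrm{dist}(M^l(x_i),\mathcal X)\le h$. By Lemma 2(b), the iterates up to time $k$ are within $Ch^2$ of $\mathcal X$. So (10) gives $z_l=\Phi_{h^2}(z_{l-1})+O(h^4+\eta)$ for $l\le k$. Telescoping and using (8),

$$|z_k-\Phi_{kh^2}(x_i)|\le\sum_{l=1}^kCe^{-c(k-l)h^2}(h^4+\eta)\le C\delta.$$

By Lemma 1, $z_k\in V_{2r}$, which continues the induction. □

Now put $\tau_t=(2^t-1)h^2$, so that $\tau_{t+1}=2\tau_t+h^2$. By (8), there is $C_1$ such that $|F_\tau-x^*|\le h^2$ on $U$ for $\tau\ge C_1\ell$. Let $T$ be the least $t$ with $\tau_t\ge C_1\ell$. Then

$$T=\log_2(h^{-2}\ell)+O(1).\tag{11}$$

**Proposition 4.** *For every $x_i\in V_r$ and $0\le t\le T$, $|y_i^{(t)}-\Phi_{\tau_t}(x_i)|\le C\delta$.*

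*Proof.* **Step 1: the errors.** Averaging pulls the iterates off $\mathcal X$, and we must predict by how much. On $V_{2r}$, define

$$\kappa_\tau(z)=\frac12\sum_{a=1}^dD^2\pi(F_\tau z)\big[\partial_aF_\tau(z),\partial_aF_\tau(z)\big],\qquad\nu_0=0,\qquad\nu_{t+1}=(\nu_t+\kappa_{\tau_t})\circ\Phi_{\tau_t}.$$

By (8), $\kappa_\tau$ and $\Phi_\tau$ are bounded and Lipschitz on $V_{2r}$, uniformly in $\tau$. Since $\nu_t=\sum_{s<t}\kappa_{\tau_s}\circ\Phi_{\tau_s+\dots+\tau_{t-1}}$, both $|\nu_t|$ and $\mathrm{Lip}(\nu_t)$ are at most $Ct$.

Let $I_t=\{j:x_j\in V_{2r-rt/T}\}$, and define the tangential and normal errors

$$e_t=\max_{j\in I_t}\big|\pi(y_j^{(t)})-\Phi_{\tau_t}(x_j)\big|,\qquad e_t^\perp=\max_{j\in I_t}\big|y_j^{(t)}-\pi(y_j^{(t)})-h^2\nu_t(x_j)\big|.$$

Both vanish at $t=0$. Assume inductively that, up to some time $t<T$, the points in these maxima lie in $U$, the tangential errors are at most $h/2$, and the normal errors are at most $h^2$. Then, for $j\in I_t$,

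$$\mathrm{dist}(y_j^{(t)},\mathcal X)\le Ch^2(t+1),\qquad|y_j^{(t)}-\Phi_{\tau_t}(x_j)|\le h.\tag{12}$$

**Step 2: localization.** Fix $i\in I_{t+1}$, and write $y=y_i^{(t)}$, $z=\pi(y)$ and $\tau=\tau_t$. A sample within $h\ell$ of $y$ is within $h\ell+h$ of $\Phi_\tau(x_i)$. As $h\ell=o(1/T)$, Lemma 1 shows that its index is in $I_t$. Likewise $z\in V_{2r}$.

Draw $j$ from these samples with probability proportional to $p_j(y)$, and put

$$X=x_j,\qquad Y=y_j^{(t)},\qquad W=\Phi_\tau(X).$$

All iterates have norm at most $N$, and by Lemma 2(a) the discarded weight is smaller than any power of $h$. So $\mathbb EY$, $\mathbb EX$ and the covariance of $X$ equal $y_i^{(t+1)}$, $M(y)$ and $\mathrm{Cov}(y)$, respectively, up to $O(h^{10})$. These errors are absorbed in the estimates below.

Both $Y$ and $W$ lie within $Ch\ell$ of $\Phi_\tau(z)$, so $y_i^{(t+1)}\in U$. Both have standard deviation $O(h)$. Moreover, $Y-W$ differs from $h^2\nu_t(X)$ by at most $e_t+e_t^\perp$. The vector $h^2\nu_t(X)$ has size $O(h^2t)$, but standard deviation only $O(h^3t)$. Lemma 3 therefore gives

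$$|\Gamma(Y)-\Gamma(W)|\le Ch(e_t+e_t^\perp)+Ch^4t.\tag{13}$$

**Step 3: the tangential error.** We have $\pi(\mathbb EY)=\mathbb E\pi(Y)+\Gamma(Y)$ and $\pi(\mathbb EW)=\mathbb EW+\Gamma(W)$. Hence

$$|\pi(\mathbb EY)-\pi(\mathbb EW)|\le e_t+|\Gamma(Y)-\Gamma(W)|.\tag{14}$$

Next we claim that

$$|\pi(\mathbb EW)-F_\tau(\mathbb EX)|\le Ch^2\min(\tau,1).\tag{15}$$

Let $q_s=F_s(\mathbb EX)\in\mathcal X$ and $R(s)=\pi(\mathbb EF_s(X))-q_s$. The maps $F_s$ and $b\circ F_s$ have uniformly bounded second derivatives, so

$$\mathbb EF_s(X)=q_s+O(h^2),\qquad\mathbb E\,b(F_s(X))=b(q_s)+O(h^2).$$

The first relation gives $R(s)=O(h^2)$. Since $b(q_s)$ is tangent at $q_s$, the two together give

$$R'(s)=D\pi(\mathbb EF_s(X))\,\mathbb E\,b(F_s(X))-b(q_s)=O(h^2).$$

Also $R(0)=0$, because $F_0=\pi$ and $X\in\mathcal X$. This proves (15).

By (8), (10) and (12),

$$F_\tau(\mathbb EX)=\Phi_{\tau+h^2}(z)+O(h^4(t+1)+\eta).$$

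Since $|z-\Phi_\tau(x_i)|\le e_t$ and $\tau+h^2=2^th^2$, (9) shows that $\Phi_{\tau+h^2}(z)$ is within $\lambda(2^th^2)e_t$ of $\Phi_{\tau_{t+1}}(x_i)$. Combining this with (13)–(15), we get

$$e_{t+1}\le\big(1+\lambda(2^th^2)+Ch\big)e_t+Che_t^\perp+C\big(h^2\min(2^th^2,1)+h^4(t+1)+\eta\big).\tag{16}$$

**Step 4: the normal error.** We use the identity

$$\mathbb EY-\pi(\mathbb EY)=\mathbb E[Y-\pi(Y)]-\Gamma(Y).$$

The first term on the right is within $e_t^\perp+Ch^3t$ of $h^2\nu_t(z)$. In the second, (13) lets us replace $Y$ by $W$. By Taylor's theorem and Lemma 2(a),

$$-\Gamma(W)=\tfrac12\,\mathbb E\,D^2\pi(\mathbb EW)[W-\mathbb EW,W-\mathbb EW]+O(h^3).$$

Here $\mathbb EW=F_\tau(z)+O(h)$, and

$$W-\mathbb EW=DF_\tau(z)(X-\mathbb EX)+O(|X-z|^2+h^2).$$

The covariance of $X$ is $h^2\Pi_z+O(h^3)$, and $DF_\tau(z)\Pi_z=DF_\tau(z)$. Hence $-\Gamma(W)=h^2\kappa_\tau(z)+O(h^3)$. Finally, $\nu_t(z)+\kappa_\tau(z)=\nu_{t+1}(x_i)+O((t+1)e_t)$. As $h(t+1)\le1$, we obtain

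$$e_{t+1}^\perp\le(1+Ch)e_t^\perp+Che_t+Ch^3(t+1).\tag{17}$$

**Step 5: solving the recursions.** Let $\bar e_t=\max_{s\le t}e_s$. Since $Th\to0$, (17) gives

$$e_s^\perp\le Cs\,(h\bar e_s+h^3s),\qquad s\le t+1.\tag{18}$$

Substituting in (16), we find for $s\le t$ that

$$\bar e_{s+1}\le\alpha_s\bar e_s+C\big(h^2\min(2^sh^2,1)+h^4(s+1)^2+\eta\big),\qquad\alpha_s=1+\lambda(2^sh^2)+Ch.$$

If $2^sh^2\le1$, then $\alpha_s\le2(1+C2^sh^2+Ch)$. Otherwise $\alpha_s\le1+Ce^{-c2^sh^2}+Ch$. In both ranges the correction terms have bounded sum over $s<T$. Therefore

$$\prod_{s<s'<T}\alpha_{s'}\le C\max(1,2^{-s}h^{-2}).$$

This amplification is exactly offset by the factor $\min(2^sh^2,1)$ from (15), so that term contributes only $O(h^2)$ per iteration. Summing all the terms,

$$\bar e_{t+1}\le C\big(Th^2+h^2+T^3h^4+\eta/h^2+T\eta\big)\le C\delta.$$

By (18), $e_{t+1}^\perp\le C\ell(h\delta+h^3\ell)$. The constants do not depend on $t$, and by (7) these bounds are $o(h)$ and $o(h^2)$. This closes the induction.

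The proposition follows from $e_t\le C\delta$ and the first bound in (12), because $x_i\in V_r$ implies $i\in I_t$ for all $t\le T$. □

***Remark:*** When $m=d$, the projection is the identity, and $\Gamma$, $\nu_t$ and $e_t^\perp$ all vanish.

### 4.3 Convergence Rates

Proposition 4 brings the whole cluster into a region much smaller than the bandwidth. All its members then use almost the same weights, and this produces quadratic convergence.

**Theorem 1.** *Under Assumptions 1–3, let $\delta$ and $T$ be as in (2) and (11). There are $c,C>0$ such that, for large $N$, the following holds with probability at least $1-C/N$. There are points $\hat x$ and $\hat y$, both within $C\delta$ of $x^*$, such that for every sample $x_i\in A$:*

*(i) For all $0\le t\le e^{c/h^2}$, the SQMS iterates satisfy*

$$|y_i^{(t)}-M^{2^t-1}(x_i)|\le C\delta,\qquad|y_i^{(t)}-\hat y|\le Ce^{-ch^22^t}+e^{-c/h^2}.$$

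*(ii) The SMS iterates converge to $\hat x$. If $|x_i-x^*|\ge\sqrt h$, they need at least $ch^{-2}\log N$ iterations to come within $\delta$ of it.*

*(iii) For $T\le t\le e^{c/h^2}$, Newton's method for the equation $y-M(y)=0$, started at $M(y_i^{(t)})$, converges to $\hat x$. It reaches any accuracy $\varepsilon<1/e$ in at most $\log_2\log(1/\varepsilon)+C$ steps.*

*Proof.* **The collapse.** Let $I=\{j:x_j\in V_r\}$. By Lemma 1, $I$ contains the indices of all samples within some fixed distance of $x^*$. By Lemma 2(a), there is $\omega=e^{-c_1/h^2}$ such that $\sum_{j\notin I}p_j(y)\le\omega/(4N)$ whenever $|y-x^*|\le h$.

Let $H_t$ be the convex hull of $\{y_j^{(t)}:j\in I\}$, and let $\Delta_t$ be its diameter. Suppose that $H_t$ lies within $h$ of $x^*$. Then every point of $H_{t+1}$ is within $\omega$ of $H_t$. Also, for $i,k\in I$,

$$y_i^{(t+1)}-y_k^{(t+1)}=\sum_j\big(p_j(y_i^{(t)})-p_j(y_k^{(t)})\big)\big(y_j^{(t)}-y_i^{(t)}\big).$$

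By (3) and Lemma 2(a), $\sum_j|\nabla p_j|\le C_2/h$ on $H_t$, for some $C_2\ge1$. Splitting the sum according to whether $j\in I$ gives

$$\Delta_{t+1}\le C_2\Delta_t^2/h+\omega.\tag{19}$$

By Proposition 4, $H_T$ lies within $C\delta$ of $x^*$. So, by induction, $H_t$ lies within $C\delta+\sqrt\omega\le h$ of $x^*$ for $T\le t\le t_1:=T+\lfloor\omega^{-1/2}\rfloor$. Together with Propositions 3 and 4 and the choice of $T$, this proves the first bound in (i).

By (7), $C_2\Delta_T/h\le h^\theta$. Induction on (19) gives

$$C_2\Delta_{T+s}/h\le h^{\theta2^s}+2C_2\omega/h.$$

Since $2^Th^2\le C\ell$, we get $\Delta_t\le e^{-ch^22^t}+2\omega$ for $T\le t\le t_1$. Choose any $\hat y\in H_{t_1}$. It is within $\sqrt\omega$ of each of these hulls, which proves the second bound in (i) for $t\ge T$. For $t<T$, Proposition 4 and (8) give $|y_i^{(t)}-\hat y|\le Ce^{-c\tau_t}+C\delta$, and in this range $\delta\le h\le e^{-ch^22^t}$. This completes (i).

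**The SMS limit.** Write $\Pi=\Pi_{x^*}$ and $\Pi^\perp$ for the complementary projection. For $|w|\le h^\theta$, set

$$y(w)=x^*+h^2\zeta(x^*)+h\Pi w+h^2\Pi^\perp w,\qquad\Psi(w)=(h^{-3}\Pi+h^{-2}\Pi^\perp)\big(y(w)-M(y(w))\big).$$

Decompose $y(w)=z+n$ with $z=\pi(y(w))$. Then $z-x^*$ and $\Pi_z-\Pi$ are $O(h^{1+\theta})$. Since $\Pi^\perp(z-x^*)=O(|z-x^*|^2)$ and $\Pi n=(\Pi-\Pi_z)n$, we get $n=h^2\zeta(z)+O(h^{2+\theta})$.

Apply (3) and Lemma 2(c), noting that $\Pi-\Pi\,\Pi_z\Pi=O(h^{2+2\theta})$. With respect to $\Pi$ and $\Pi^\perp$, the derivative of $y-M(y)$ then has

- tangential block $-h^2\nabla^2\log f(x^*)+O(h^{2+\theta})$,
- off-diagonal blocks $O(h^{1+\theta})$,
- normal block $\Pi^\perp+O(h^2)$.

After scaling, $D\Psi=L+O(h^\theta)$, where $L$ is the fixed invertible matrix with diagonal blocks $-\nabla^2\log f(x^*)$ and the identity. By Lemma 2(b) and (7), $\Psi(0)=O(h^{2\theta})$. Hence $w\mapsto w-L^{-1}\Psi(w)$ is a contraction of the ball $|w|\le h^\theta$ into itself. So $\Psi$ has a unique zero $\hat w$ there, and $\hat w=O(h^{2\theta})$. Put $\hat x=y(\hat w)$.

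Suppose that $|y-x^*|\le C\delta$. Lemma 2(b) gives $M(y)=\pi(y)+h^2\zeta(x^*)+O(h^3)$. The tangential and normal parts of $\pi(y)-x^*$ are $O(\delta)$ and $O(\delta^2)$. Thus

$$M(y)=y(w)\quad\text{for some }w=O(h^{2\theta}).\tag{20}$$

By Proposition 3, all sufficiently late SMS iterates therefore lie in the image of the ball. Their step lengths tend to zero, so they converge to $\hat x$. Proposition 3 also gives $|\hat x-x^*|\le C\delta$.

Since $|b(z)|\le C|z-x^*|$ on $A_0$, we have $|\Phi_\tau(x_i)-x^*|\ge e^{-C\tau}|x_i-x^*|$. If $|x_i-x^*|\ge\sqrt h$ and $|M^k(x_i)-\hat x|\le\delta$, then $e^{-Ckh^2}\sqrt h\le C\delta\le Ch$. This proves (ii).

**Newton's method.** The method is invariant under our affine changes of variables, so we may apply it to $\Psi$. By (20), it starts at $w=O(h^{2\theta})$. Lemma 2(a) gives $\|D^2M\|\le C/h$, and hence $\|D^2\Psi\|\le Ch^{-2}$. A step $w\mapsto w'$ thus satisfies

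$$|w'-\hat w|\le C\min\{h^\theta,\,h^{-2}|w-\hat w|\}\,|w-\hat w|.$$

The iterates stay in the ball, and after $O(1)$ steps the error is at most $h^3$. From then on, $Ch^{-2}|w-\hat w|$ is below $1/e$, and each step replaces it by at most its square. This proves (iii). □

***Remark:*** Take $\gamma=1/(m+6)$. Then $\delta=O(N^{-2/(m+6)}\log N)$. In Euclidean space, this is within a logarithm of the minimax rate for the mode of a $C^3$ density [22]. SQMS attains this accuracy after

$$\frac2{m+6}\log_2N+\log_2\log N+O(1)$$

iterations, whereas SMS needs $\Omega(N^{2/(m+6)}\log N)$. A method that returns a sample point cannot, with high probability, do better than order $N^{-1/m}$, which is polynomially worse for $m\ge7$.

The Newton steps in (iii) are needed only to reproduce the SMS limit more accurately than $\delta$. Finishing mean shift in this way was proposed in [12]. Here a single sequence, at cost $O(Nd^2+d^3)$ per step, serves all the samples in $A$.

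***Remark:*** When $m<d$, simply lengthening the SMS step does not give this speedup. By Lemma 2(c), $DM(\hat x)$ has an eigenvalue of size $O(h^2)$. So $\hat x$ is an unstable fixed point of $y\mapsto y+a(M(y)-y)$ once $a>2+Ch^2$.

**Corollary 1.** *Under Assumptions 1 and 3, suppose that a random sample almost surely lies in the basin of a nondegenerate mode. Stop SQMS at the time $t_N$ of (6). Then the fraction of samples that end within $h$ of the mode of their own basin tends to one in probability.*

*Proof.* The basins are disjoint open sets, so there are countably many. Given $\varepsilon>0$, choose compact subsets of finitely many basins, with total probability at least $1-\varepsilon$. For large $N$, we have $T\le t_N\le e^{c/h^2}$ for each of them. Apply Theorem 1, (7) and the law of large numbers, and let $\varepsilon\to0$. □

## 5 Conclusions

Squared mean shift changes which points are averaged and leaves the kernels in place. For a Gaussian population, it performs $2^t-1$ standard iterations in $t$ passes. For samples from a $C^3$ density with finite variance, on Euclidean space or a closed smooth submanifold, it does the same with high probability up to an error $O(\delta)$. This holds on compact parts of the basins of nondegenerate modes, for $h=N^{-\gamma}$ with $0<\gamma<1/(m+4)$, and throughout an exponentially long stopping window. In this setting, logarithmically many iterations suffice, which is the best possible order for local averaging.

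Our constants depend on the density and the dimension, and we have not run experiments. We also give no rate for the fraction of samples misassigned near basin boundaries. Obtaining one would require following the iteration past the saddle points.
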